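# Transductive Adversarial Robustness with a Secret Holdout

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive defense sees the whole adversarially perturbed test batch before labeling it. Chen et al. (2021) proposed checking candidate labelings on reserved labeled examples, and their analysis treats these examples as unknown to the attacker. We ask what such a *secret holdout* is worth. With $n$ secret examples and $m$ test points, we give a defense whose realizable error is $\tilde O(s/n+s\log K/m)$, where $s$ is the relaxed robust shattering dimension and $K$ is the number of perturbations of an input. The entire dependence on $K$ is thus paid for by the attacker's own unlabeled batch. For $m\ge n$ this rate is optimal in the worst case, up to factors of $\log n$ and $\log\log K$. We then give an $\ell_\infty$ problem in dimension $d$ that needs $\Omega(d)$ examples with secrecy alone or with transduction alone, but only $O(\sqrt d)$ points in total with both. No realizable problem admits a better than quadratic saving.

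## 1 Introduction

In the classic threat model for adversarial robustness, a classifier is fixed before the attacker moves. Chen et al. [1] formalized a transductive model, in which the defender moves last and labels a perturbed batch. As theoretical evidence for it they gave a defense for a Gaussian problem. The defense builds one classifier for each possible label of the test point, and a reserved part of the training set chooses between them. They asked for a generalization to other problems.

Their analysis needs the perturbed point to be independent of the reserved examples, although their threat model gives the attacker the whole training set (Section 3.2). We take that independence as the object of study:

> *If the defender keeps a small labeled sample secret, what does seeing the test batch add?*

In the first part of this work we formalize the model and prove its limits. A defense with $n$ secret examples and batch size $m$ can be turned into a public inductive learner with $2nm$ examples and twice the error (Theorem 1). In particular, secrecy without a batch gains only constant factors. We also construct coordinated attacks that force error $\tilde\Omega(s\log K/(n+m))$ (Theorem 2).

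We then give the main result. For every hypothesis class and every finite perturbation type, a simple defense has error
$$O\Big(\mathrm{OPT}+\frac{s\log(en)}{n}+\frac{s\log(emK)}{m}\Big)$$
against an attacker who knows everything except the holdout (Theorem 3). Here OPT is the best robust error in the class at the attacker's actual budget. The best general inductive bounds scale with the VC dimension [5, 6], which is at least $s$ and can be arbitrarily larger. The known transductive bound in terms of $s$ needs a classifier that is robust at twice the budget [3].

Finally we show that secrecy and transduction help only together (Theorem 4). For an $\ell_\infty$ problem in dimension $d$, the number of labeled examples needed for any fixed error below $1/2$ is as follows.

| | One test point | Batch of $m$ test points |
|---|---|---|
| Attacker sees the labeled data | $\Omega(d)$ | $\Omega(d)$ for every $m$ |
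| Labeled data are secret | $\Theta(d)$ | $\Theta(1+d/m)$ |

Taking $n=m=O(\sqrt d)$ attains the limit set by Theorem 1. Related work is in Appendix A, and deferred proofs are in Appendix B.

## 2 Preliminaries

**Notations.** Clean inputs lie in a countable set $\mathcal X$, perturbed inputs in a countable set $\mathcal Z$, and labels in $\{0,1\}$. A *problem instance* consists of nonempty neighborhoods $N(x)\subseteq\mathcal Z$ and a nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$. Put $K=\sup_x|N(x)|$. For a labeled batch $V=((x_i,y_i))_{i\le m}$, let $N(V)=\prod_iN(x_i)$, and let $V_J$ be the part of $V$ indexed by $J$.

**Fitting and certifying.** A hypothesis $h$ *fits* $(x,y)$ if $h=y$ on all of $N(x)$. For a distribution $P$ on examples, $\mathrm{OPT}(P)$ is the infimum over $h\in\mathcal H$ of the probability that $h$ does not fit an example. We call $P$ *realizable* if some $h\in\mathcal H$ fits its whole support.

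We say that $h$ *certifies* the label $y$ at $z$ if $h$ fits $(x,y)$ for some $x$ with $z\in N(x)$. In that case $h(z)=y$.

**The dimension.** The *relaxed robust shattering dimension* [3] is the largest number of points of $\mathcal Z$ on which each labeling is certified in full by some hypothesis. We call it simply the dimension, and $s\ge1$ always denotes an integer upper bound on it. By Sauer's lemma, any $M\ge s$ points have at most $(eM/s)^s$ labelings that are certified in full by a single hypothesis.

## 3 Modeling a Secret Holdout

### 3.1 Formulation of the threat model

> **Definition 1 (Transductive threat model with a secret holdout).**
>
> **Before the game.** A holdout $D\sim P^n$ and a test batch $V\sim P^m$ are drawn independently.
>
> **During the game.** The attacker, knowing $P$, $V$ and the defense $\Gamma$ but not $D$, chooses $U'=(z_1,\dots,z_m)\in N(V)$. The defender outputs $\Gamma(D,U')\in\{0,1\}^m$.
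>
> **After the game.** The loss $\mathrm{err}$ is the fraction of wrong labels, averaged over any private coins of $\Gamma$.

The risks in this model and in the *open* model of [1], where the attacker also sees $D$, are
$$R^{\rm sec}_{n,m}(\Gamma,P)=\mathbb E_V\sup_{U'\in N(V)}\mathbb E_D\,\mathrm{err},\qquad R^{\rm open}_{n,m}(\Gamma,P)=\mathbb E_V\,\mathbb E_D\sup_{U'\in N(V)}\mathrm{err}.$$
Without arguments, $R^{\rm sec}_{n,m}$ and $R^{\rm open}_{n,m}$ denote the minimax values $\inf_\Gamma\sup_P$ over realizable $P$.

**Coordination.** Each $z_i$ may depend on all of $V$. We call an attack *pointwise* if it applies one fixed randomized map independently to each test example. All four theorems concern general attacks.

### 3.2 The Gaussian defense of Chen et al.

The separation theorem of [1] has $m=1$. Its proof builds two classifiers from the perturbed point and applies Hoeffding's inequality to their errors on the reserved sample. This step presumes that the attacker has not seen that sample, as in Definition 1.

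When $m=1$, the map $z\mapsto\Gamma(D,z)$ is itself an inductive classifier, as noted in [3]. So $R^{\rm open}_{n,1}$ is the risk of inductive robust learning, and no example with one test point can distinguish a benefit of transduction from a benefit of secrecy.

### 3.3 Scope

We study binary labels and a single batch. Predictions leak information about $D$, so reusing a holdout would need further analysis. The results are statistical, and we claim efficiency only for the instance in Theorem 4.

## 4 Adaptive Attacks against a Secret Holdout

### 4.1 A limit on every defense

Suppose $P$ is uniform on $2nm$ examples. With probability at least $1/2$ the holdout and the batch share none of them, and the attacker can hide an ambiguity in the batch without knowing $D$. This leads to the following bound.

**Theorem 1 (Quadratic limit).** *For every instance and all $n,m\ge1$,*
$$R^{\rm open}_{2nm-1,\,1}\le 2R^{\rm sec}_{n,m}.$$

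Thus if inductive learning needs $M$ examples to reach error $2\epsilon$, a secret-holdout defense with error $\epsilon$ needs $nm\ge M/2$, and hence $n+m\ge\sqrt{2M}$.

### 4.2 Coordinated attacks from parity constraints

Both of our constructions use the winning condition of the CHSH game [12, 13]. Fix a finite set $T$ of *names*. A *card* is a triple $(i,y,a)\in T\times\mathbb F_2\times\mathbb F_2^T$. As a labeled example, it has label $y$. A set of cards $\{(i,y_i,a_i)\}$ is *consistent* if its names are distinct and
$$a_i(j)+a_j(i)=y_iy_j\qquad(i\ne j).\tag{1}$$
A *parity instance* is an instance whose clean inputs include the cards and that has two properties.

- **(P1)** The sets of examples fitted by hypotheses are exactly the consistent sets of cards.
- **(P2)** Each perturbed input lies in the neighborhoods of at most two cards. If there are two, they have the same name and different labels.

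**Lemma 1.** *A parity instance has dimension at most $1$.*

*Proof.* Suppose two points are shattered. By (P1) and (P2), their labels are certified through cards $(i,y,a^y)$ and $(j,y',b^{y'})$, for $y,y'\in\mathbb F_2$. If $i=j$, no consistent set gives the points different labels. If $i\ne j$, then $a^y(j)+b^{y'}(i)=yy'$ for all four pairs $(y,y')$. Adding the four equations gives $0=1$. ∎

Although no two labels can be varied independently, the attacker can flip many labels at once.

**Lemma 2 (Coordinated flip).** *Let $\{(i,y_i,a_i)\}_{i\in A\cup B}$ be consistent, with $A\cap B=\emptyset$, and let $\prec$ be a linear order on $A$. For $i\in A$, let $\Delta_i\in\mathbb F_2^T$ satisfy*
$$\Delta_i(j)=y_j\quad(j\in B),\qquad \Delta_i(j)=y_j+\mathbf 1[j\prec i]\quad(j\in A\setminus\{i\}).\tag{2}$$
*Replace each card named in $A$ by its* twin *$(i,y_i+1,a_i+\Delta_i)$, and reverse $\prec$. Then the new set is consistent, and the right-hand sides of (2) are unchanged.*

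*Proof.* For $i\in A$ and $j\in B$, both sides of (1) change by $y_j$. For $i,j\in A$, both sides change by $y_i+y_j+1$. In (2), the labels on $B$ stay fixed, and for $j\in A\setminus\{i\}$ both $y_j$ and $\mathbf 1[j\prec i]$ flip. ∎

The attacker moves each test card to a point that it shares with its twin. Since $B$ is secret, $\Delta_i$ must encode the labels of the cards that might be in the holdout. To keep $K$ small, $\Delta_i$ must also have a short description, and this description must not reveal the labels on $A$. Low-degree polynomials meet these requirements.

**Theorem 2 (Lower bound).** *For all integers $s\ge1$ and $k\ge2$, there is a finite instance of dimension at most $s$, with $\log K=O(k\log k)$, such that for all $n,m\ge1$,*
$$R^{\rm sec}_{n,m}\ge\frac38\min\Big\{1,\frac{sk}{8(n+m)}\Big\}.$$

## 5 The Usefulness of a Secret Holdout

### 5.1 Holdout Validation (HV)

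Given $D$ and $U'$, the defense HV chooses $h\in\mathcal H$ minimizing
$$\mathrm{score}(h)=\frac{\#\{\text{examples of }D\text{ that }h\text{ does not fit}\}}{n}+\frac{\#\{i: h\text{ certifies no label at }z_i\}}{m},$$
and outputs $(h(z_i))_{i\le m}$. For realizable $P$ the minimum is $0$.

**Theorem 3 (Main bound).** *There is an absolute constant $C$ such that for every instance with $K<\infty$ and every distribution $P$,*
$$R^{\rm sec}_{n,m}(\mathrm{HV},P)\le C\Big(\mathrm{OPT}(P)+\frac{s\log(en)}n+\frac{s\log(emK)}m\Big).$$

**Pointwise attacks.** The idea is easiest to see for a pointwise attack, realizable $P$, and $m=n\ge s$. Imagine applying the attack to $D$ as well, which gives $2n$ i.i.d. perturbed examples. The chosen $h$ fits $D$, so it certifies the right labels on the imagined half, although the defender never sees that half. It also certifies some label at every test point.

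By Sauer's lemma and exchangeability, the probability of at least $\epsilon n$ test errors is at most $(2en/s)^s2^{-\epsilon n}$. The expected error is therefore $O(s\log(en)/n)$, even when $K=\infty$.

**Coordinated attacks.** A general attack does not extend to $D$, and Theorem 2 shows that a dependence on $K$ must appear. The proof of Theorem 3 instead moves the holdout into the batch. A wrong labeling is witnessed by $O(s)$ of its errors, and there are only $(mK)^{O(s)}$ possible witnesses. If hypotheses that make these errors often fit a fresh holdout, then by Talagrand's inequality such hypotheses also fit many small subsets of the error set. That contradicts Sauer's lemma.

**Corollary 1 (Optimal rate).** *Let $m\ge n$ and $K\ge16$. The supremum of $R^{\rm sec}_{n,m}$, over instances with dimension at most $s$ and neighborhoods of size at most $K$, lies between*
$$c\min\Big\{1,\frac sn+\frac{s\log K}{m\log\log K}\Big\}\quad\text{and}\quad C\min\Big\{1,\frac{s\log(en)}n+\frac{s\log K}m\Big\},$$
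*where $c,C>0$ are absolute constants.*

This is a worst-case statement. Particular instances can be easier.

### 5.2 Secrecy and transduction: a separation result

**Theorem 4 (Separation).** *Let $r\ge2$, $d=2r+1$ and $\mathcal X=\mathcal Z=\mathbb Z^d$, and let $N(x)$ be the closed $\ell_\infty$ ball of radius $1$. There is a finite class $\mathcal H$ such that for all $n,m\ge1$:*

1. *$R^{\rm open}_{n,m}\ge\frac12(1-n/r)$.*
2. *$R^{\rm sec}_{n,m}\ge\frac12(1-nm/r)$.*
3. *For every realizable $P$, HV can be run in polynomial time, and*
$$R^{\rm sec}_{n,m}(\mathrm{HV},P)\le2\Big(\frac1n+\frac r{nm}\Big)^{1/3}.$$

For example, fix $\epsilon>0$ and take $n=m=C_\epsilon\sqrt d$. Then HV has error at most $\epsilon$. If the holdout is revealed, or if test points must be labeled one at a time, the worst-case error of every defense is at least $1/2-o(1)$ as $d\to\infty$.

---

# Supplementary Material

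## A Related Work

***Inductive robust learning.*** Montasser, Hanneke and Srebro proved that VC classes are robustly learnable [2] and gave a learner that is minimax optimal up to constants [4]. Montasser [5] and Hanneke and Shaeiri [6] obtained sample complexity linear in the VC dimension. The lower bounds of Theorem 4 apply to all these learners. The proof of Theorem 1 follows [4] in running a learner on an empirical distribution and finishing with a leave-one-out argument. The added step handles a coordinated batch.

***Transductive robust learning.*** The closest defense to HV is that of [3]. It asks for a hypothesis that is constant on all clean preimages of each test point, whereas HV asks for robustness at one preimage. The guarantee of [3] holds in the open model and also tolerates perturbed training data, but for norm balls it needs realizability at twice the radius. Palumbo et al. [7] weaken the radius condition by allowing rejection.

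***Clean unlabeled data.*** Attias, Hanneke and Mansour [9] reduce the label complexity of robust learning using clean unlabeled examples. Our unlabeled points are all perturbed by the attacker. Like them, we read a hypothesis as a partial concept in the sense of [10].

***Adaptive and oblivious adversaries.*** Blanc and Valiant [8] show that subsampling $n$ points from $O(n^4\log^2K/\epsilon^4)$ neutralizes an adversary's knowledge of the sample it corrupts. They also show that a dependence on $\log K$ is necessary for that method. Their two adversaries correspond to our coordinated and pointwise attacks. For the present problem, Theorem 3 needs a batch only nearly linear in $s\log K/\epsilon$, and Theorem 2 applies to every defense.

***Constructions.*** Equation (1) is the CHSH relation [12] satisfied by Popescu–Rohrlich boxes [13]. Finite structures in which every coordinate can be changed, but no two independently, were used in multiclass learning by Brukhim et al. [11], with a different construction. The polynomials in Theorem 2 are in the spirit of Shamir's secret sharing [16].

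## B Proofs

### B.1 Proof of Theorem 1

Fix a defense $\Gamma$ and put $M=2nm$. For an $M$-tuple $S$ of examples, let $P_S$ be its empirical distribution. Two examples *conflict* if their labels differ and their neighborhoods meet. Write $S\sim_iS'$ if the tuples conflict in entry $i$ and agree elsewhere.

**A cost for each tuple.** Generate $V=S_\iota$ and $D=S_\kappa$ from uniform index sequences $\iota\in[M]^m$ and $\kappa\in[M]^n$. Fix $\iota$ for now. Let $A$ be its set of values, and let $c_i$ be the fraction of its entries equal to $i$. For every tuple $S$, define
$$g_0(S)=2\sup_{U'\in N(S_\iota)}\mathbb E_\kappa\big[\mathrm{err}\cdot\mathbf 1[\kappa\text{ avoids }A]\big].$$
Suppose $S$ and $S'$ conflict on a set $Q\subseteq A$ and agree elsewhere. Then some $U'$ is feasible for both. With probability at least $1/2$, $\kappa$ avoids $A$, and then the defense receives the same input in both cases. Hence
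$$g_0(S)+g_0(S')\ge\sum_{i\in Q}c_i.\tag{3}$$

**Splitting the cost among entries.** For $i=1,\dots,M$, put $g_i=g_{i-1}$ if $i\notin A$, and otherwise
$$g_i(S)=\min\Big\{g_{i-1}(S),\ \inf_{S'\sim_iS}g_{i-1}(S')-c_i\Big\}.$$
Unrolling the recursion, $g_M(S)$ is the infimum of $g_0(S')-\sum_{i\in Q}c_i$ over the pairs $(S',Q)$ considered in (3). So $g_M\ge-g_0$.

Put $u_i^\iota=(g_{i-1}-g_i)/2\ge0$. Telescoping gives $\sum_iu_i^\iota\le g_0$. If $i\in A$ and $S\sim_iS'$, then $g_i(S)\le g_{i-1}(S')-c_i$, and the same holds with $S$ and $S'$ exchanged. Adding the two inequalities gives $u_i^\iota(S)+u_i^\iota(S')\ge c_i$. This also holds for $i\notin A$, where $c_i=0$.

Now let $u_i=M\,\mathbb E_\iota u_i^\iota$. Since $\mathbb E_\iota c_i=1/M$,
$$u_i(S)+u_i(S')\ge1\ \text{ whenever }S\sim_iS',\qquad \frac1M\sum_iu_i(S)\le2R^{\rm sec}_{n,m}(\Gamma,P_S).\tag{4}$$

**The inductive learner.** Draw $i\in[M]$ and $\theta\in[0,1]$ uniformly, and place the $M-1$ training examples in the slots other than $i$. Predict $1$ at $z$ exactly when there is an $x$ with $z\in N(x)$ such that putting $(x,1)$ in slot $i$ gives a tuple with $u_i<\theta$.

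Let $S$ be the tuple completed by the clean test example. If its label is $1$, an error on any perturbation requires $\theta\le u_i(S)$. If its label is $0$, an error requires some $S'\sim_iS$ with $u_i(S')<\theta$, and then $\theta>1-u_i(S)$ by (4). In both cases the probability of a robust error is at most $u_i(S)$, even if the attacker knows $i$ and $\theta$.

The tuple $S\sim P^M$ is independent of $i$, so the risk is at most $2\,\mathbb E_SR^{\rm sec}_{n,m}(\Gamma,P_S)$. If $P$ is realizable, so is $P_S$. ∎

### B.2 Proof of Theorem 2

**One copy.** Let $\mathbb F$ be a field of characteristic $2$ and size $q\in[8k^2,16k^2)$. Fix a nonzero $\mathbb F_2$-linear map $\beta:\mathbb F\to\mathbb F_2$ and an element $\lambda$ with $\beta(\lambda)=1$. The names are $T=\mathbb F^2$, and the clean inputs are the cards.

For $A\subseteq\mathbb F$ with $1\le|A|\le k$, put $\pi_A(t)=\prod_{t'\in A}(t+t')$. Given such an $A$, a polynomial $\rho$ of degree less than $3k$, and bits $(b_t)_{t\in A}$, define
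$$\Delta(t,u)=\begin{cases}\beta\big((u+\rho(t))/\pi_A(t)\big),&t\notin A,\\ b_t,&t\in A.\end{cases}\tag{5}$$
Let $\mathcal D$ be the set of all these functions, so that $|\mathcal D|\le q^{4k}2^k$.

The neighborhood of a card $(i,y,a)$ consists of the triples $(i,a^0,a^1)$ with $a^y=a$ and $a^0+a^1\in\mathcal D$, together with two points private to that card. Thus $\log K=O(k\log k)$, and (P2) holds.

For each consistent set $W$, let $h_W$ equal the card's label on the neighborhood of each card in $W$. Let it take both values on the private points of every other card, and be $0$ elsewhere. Then (P1) holds.

**The instance and a prior.** Take $s$ disjoint copies, with a hypothesis chosen freely in each. Add one unperturbable point that every hypothesis labels $0$. By Lemma 1, the dimension is at most $s$.

Independently in each copy, draw uniform polynomials $v$ and $w$ of degrees less than $2k$ and $3k$. For each *position* $t\in\mathbb F$, take a card with name $(t,w(t))$ and label $y_t=\beta(v(t))$. Choose the vectors $a_t$ uniformly subject to (1). The distribution $P$ gives each copy mass
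$$\gamma=\min\Big\{\frac1s,\frac k{8(n+m)}\Big\},$$
spread uniformly over its $q$ cards. The remaining mass goes to the extra point.

**The attack.** In a given copy, let $A$ and $B$ be the sets of positions occurring in $V$ and in $D$. If $|A|>k$, the attacker acts arbitrarily, using only the data of this copy.

Otherwise it draws a uniform order $\prec$ on $A$ and sets $\rho=w+\pi_Av$. For $t\in A$, it defines $\Delta_t$ by (5), with $b_t=0$ and $b_{t'}=y_{t'}+\mathbf 1[t'\prec t]$ for $t'\ne t$. It replaces the card at position $t$ by the triple shared with its twin. None of this uses $D$. For every $t'\notin A$ we have $\Delta_t(t',w(t'))=\beta(v(t'))=y_{t'}$, so (2) holds whenever $A\cap B=\emptyset$.

**A symmetry.** Call a copy *good* if $|A|,|B|\le k$ and $A\cap B=\emptyset$. Condition on the copies and positions of all sampled points. Fix a good copy, and condition also on everything in the other copies.

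The equations (1) involve disjoint pairs of bits. Hence the tuple
$$\omega=\big(v,\ w,\ (a_t)_{t\in A\cup B},\ \prec\big)$$
is uniform among the tuples that give consistent cards on $A\cup B$.

Fix a polynomial $\phi$ of degree less than $2k$ that equals $\lambda$ on $A$ and $0$ on $B$. Transform $\omega$ by
$$v\mapsto v+\phi,\qquad w\mapsto w+\pi_A\phi,\qquad a_t\mapsto a_t+\Delta_t\ \ (t\in A),$$
and reverse $\prec$. The names on $A\cup B$ are unchanged, because $\pi_A\phi$ vanishes there. The cards on $B$ are unchanged, and those on $A$ become their twins. The polynomial $\rho$ is unchanged. By Lemma 2, the new cards are consistent and every $\Delta_t$ is unchanged.

The transformation is therefore an involution that preserves the law of $\omega$ and the defender's input, while flipping every test label in the copy. So each test point in a good copy is misclassified with probability $1/2$.

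**Counting good copies.** Suppose a given test point falls in a given copy. The expected number of other sampled points in that copy is at most $k/8$, so there are fewer than $k$ with probability at least $7/8$. In that case $A$ and $B$ meet with probability at most $k^2/q\le1/8$. The copy is thus good with probability at least $3/4$, and the risk averaged over the prior is at least $\frac38s\gamma$. ∎

### B.3 Proof of Theorem 3

The main step is the following lemma, which makes no assumption on $P$. Its proof uses Lemma 4, given under Tools below.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Suppose $2n\le m$ and*
$$C_1\Big(\frac{s\log(en)}n+\frac{s\log(emK)}m\Big)\le\epsilon\le1.$$
*Given $V$ and $U'$, call $D$* bad *if some $h\in\mathcal H$ fits all but at most $\epsilon n/256$ examples of $D$ and certifies the wrong label at $\epsilon m$ or more entries of $U'$. Then with probability at least $1-1/m$ over $V$, every $U'\in N(V)$ satisfies $\Pr_D[D\text{ is bad}]\le\epsilon$.*

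*Proof.* Put
$$l=2s,\quad k=1022s,\quad u=\frac{\epsilon n}{256},\quad p=(\epsilon/2)^{k+1},\quad t=k\log_2(mK)+\log_2m.$$
For large $C_1$ we have $k\le\epsilon m/2$, so $m-k\ge m/2\ge n$. We also have $\epsilon n/2\ge16l$ and $\log_2(1/p)\le(k+1)\log_2n$. Enlarging $C_1$ if necessary,
$$2u+2\log_2(1/p)+\frac{2tn}{m-k}\le\frac{\epsilon n}{64}.\tag{6}$$

*Step 1: a typical batch.* A *witness* is a $k$-subset $I\subseteq[m]$ together with points $z_i\in N(x_i)$ for $i\in I$. Its class $\mathcal G$ consists of the hypotheses that certify $1-y_i$ at $z_i$ for every $i\in I$. The witness is *plausible* if, with probability at least $p$ over $D$, some member of $\mathcal G$ fits all but at most $u$ examples of $D$.

Fix $I$ and condition on $V_I$. This determines at most $K^k$ witnesses, their classes, and which of them are plausible. For each plausible witness, apply Lemma 4 to the remaining $m-k$ examples, with $\alpha=\epsilon/2$. Its hypothesis holds by (6). There are at most $(mK)^k$ witnesses in all, so a union bound shows that the following holds with probability at least $1-1/m$.

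> $(\ast)$ For every plausible witness and every $E\supseteq I$ with $|E|\ge\epsilon m$, a uniform $l$-subset $J$ of $E\setminus I$ has $V_J$ fitted by a member of $\mathcal G$ with probability at least $\frac124^{-l}$.

Fix such a $V$ and any $U'\in N(V)$. Each $k$-subset $I$ now determines one witness. Suppose that $\Pr[D\text{ is bad}]>\epsilon$.

*Step 2: an error set with many plausible witnesses.* For each bad $D$, choose a hypothesis showing that it is bad. Let $E(D)$ be the set of entries where this hypothesis certifies the wrong label, and draw $I$ uniformly from the $k$-subsets of $E(D)$.

For a fixed implausible $I$, the event that $D$ is bad and $I\subseteq E(D)$ has probability less than $p$. Hence
$$\Pr[D\text{ is bad and }I\text{ is implausible}]\le p\binom mk\Big/\binom{\lceil\epsilon m\rceil}k\le p(2/\epsilon)^k=\epsilon/2.$$
So there is a set $E$, with $|E|\ge\epsilon m$, at least half of whose $k$-subsets are plausible.

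*Step 3: a contradiction.* Draw disjoint subsets $I,J\subseteq E$ of sizes $k$ and $l$ uniformly. Consider the event that some hypothesis certifies the wrong label at every entry of $I$ and the right label at every entry of $J$. A hypothesis that fits $V_J$ certifies the right labels on $J$. By $(\ast)$, the event therefore has probability at least $\frac144^{-l}\ge64^{-s}$.

Now condition on $I\cup J$, which has $1024s$ entries. At most $(1024e)^s$ labelings of these entries are certified in full, and each accounts for at most one choice of $J$. So the event has probability at most
$$(1024e)^s\Big/\binom{1024s}{2s}\le\Big(\frac{1024e}{512^2}\Big)^s=\Big(\frac e{256}\Big)^s<64^{-s}.$$
This is a contradiction. ∎

*Proof of Theorem 3.* Let $\epsilon$ be $C_0$ times the expression in parentheses in the theorem, where $C_0=\max\{4C_1,6144\}$. We may assume $\epsilon\le1$.

Take $h^*$ that fails to fit an example with probability at most $\mathrm{OPT}(P)+1/m\le\epsilon/2048$. By the Chernoff bound, it leaves more than an $\epsilon/1024$ fraction of $D$ unfitted with probability at most $1/n$. For $V$ the corresponding probability is at most $1/m$. Outside these two events, $\mathrm{score}(h^*)\le\epsilon/512$ for every $U'\in N(V)$. The hypothesis chosen by HV then also has score at most $\epsilon/512$.

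Apply Lemma 3 with $n'=\min\{n,\lfloor m/2\rfloor\}$ in place of $n$, which is allowed since $C_0\ge4C_1$. Fix a $V$ satisfying its conclusion, and fix $U'$. If a hypothesis fits all but an $\epsilon/512$ fraction of $D$, then by Markov's inequality it fits all but an $\epsilon/256$ fraction of a random $n'$-subsample with probability at least $1/2$. The subsample has law $P^{n'}$. So with probability at least $1-2\epsilon$ over $D$, no such hypothesis certifies $\epsilon m$ wrong labels.

Outside all these events, HV makes at most $\epsilon m$ errors on certified points and at most $\epsilon m/512$ on the others. Its risk is at most $2/m+1/n+2\epsilon+\epsilon+\epsilon/512\le4\epsilon$. ∎

**Tools.** We use Talagrand's inequality for control by two points [14, Theorem 3.1.1 with $q=2$]. Let $\mathcal A$ be a set of $n$-tuples with $P^n(\mathcal A)>0$, and let
$$f(S)=\min_{S',S''\in\mathcal A}\big|\{i:S_i\notin\{S'_i,S''_i\}\}\big|.$$
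Then $\mathbb E_{S\sim P^n}2^{f(S)}\le P^n(\mathcal A)^{-2}$.

**Lemma 4 (From the holdout to the batch).** *Let $\mathcal G\subseteq\mathcal H$. Suppose that with probability at least $p>0$ over $D\sim P^n$, some member of $\mathcal G$ fits all but at most $u$ examples of $D$. Let $M\ge n$, $l\ge1$, $t>0$ and $\alpha\in(0,1]$ satisfy $\alpha n\ge16l$ and*
$$2u+2\log_2(1/p)+2tn/M\le\alpha n/32.$$
*Then with probability at least $1-2^{-t}$ over $V\sim P^M$, the following holds for every $E\subseteq[M]$ with $|E|\ge\alpha M$. For at least a $\frac124^{-l}$ fraction of the $l$-subsets $J\subseteq E$, some member of $\mathcal G$ fits $V_J$.*

*Proof.* Let $\mathcal A$ be the set of holdouts described in the hypothesis, and define $f$ as above. The function $f$ is symmetric in its entries. For any $n$-tuple $S$, two members of $\mathcal G$ together fit all but at most $f(S)+2u$ of its entries.

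Let $\bar f$ be the average of $f(V_B)$ over the $n$-subsets $B\subseteq[M]$, and put $b=\lfloor M/n\rfloor\ge M/(2n)$. As in Hoeffding's treatment of U-statistics [15], $b\bar f$ is an average of sums of $f$ over $b$ disjoint blocks. Jensen's inequality and independence give $\mathbb E\,2^{b\bar f}\le p^{-2b}$. So with probability at least $1-2^{-t}$,
$$\bar f+2u\le2\log_2(1/p)+t/b+2u\le\alpha n/32.$$

Fix such a $V$ and any $E$ with $|E|\ge\alpha M$. Draw $B$ uniformly and put $\nu=|B\cap E|$. The mean of $\nu$ is at least $\alpha n\ge16$, and its variance is at most its mean. By Chebyshev's inequality, $\Pr[\nu<\alpha n/2]\le1/4$. By Markov's inequality, $\Pr[f(V_B)+2u>\alpha n/8]\le1/4$.

With probability at least $1/2$, therefore, $\nu\ge8l$ and two members of $\mathcal G$ together fit at least $3\nu/4$ entries of $B\cap E$. One of them fits at least $3\nu/8$. It fits a uniform $l$-subset $J$ of $B\cap E$ with probability at least $((3\nu/8-l)/\nu)^l\ge4^{-l}$.

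When $\nu<l$, draw $J$ uniformly from $E$ instead. By symmetry, $J$ is then a uniform $l$-subset of $E$ overall, and the claim follows. ∎

### B.4 Proof of Corollary 1

The upper bound follows from Theorem 3, since $\log(em)/m\le\log(en)/n$ for $m\ge n$.

For the term $s/n$, allow no perturbations. Take $s$ freely labeled points, each of mass $\gamma=\min\{1/s,1/(2n)\}$, and one point with a fixed label that carries the remaining mass. Each free point is absent from $D$ with probability at least $1/2$. Uniformly random labels therefore force error at least $s\gamma/4$.

If $K$ is below a suitable absolute constant, this also covers the second term, because $m\ge n$. Otherwise apply Theorem 2 with $k=\Theta(\log K/\log\log K)$, and take the larger of the two lower bounds. ∎

### B.5 Proof of Theorem 4

**The instance.** Take $T=[r]$. For $a\in\mathbb F_2^r$, let $\sigma(a)=((-1)^{a(j)})_{j\le r}$. Place the cards in $\mathbb Z^{2r+1}$ by
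$$(i,0,a)\mapsto(5i,\,2\sigma(a),\,0),\qquad(i,1,a)\mapsto(5i,\,0,\,2\sigma(a)).$$
Distinct cards have disjoint balls if their names differ or their labels agree, so (P2) holds. The balls of $(i,0,a^0)$ and $(i,1,a^1)$ share the point $(5i,\sigma(a^0),\sigma(a^1))$.

For each consistent set $W$, let $h_W$ equal the card's label on the ball of each card in $W$. Elsewhere let it be the parity of the coordinate sum. Put $\mathcal H=\{h_W\}$.

Consider a point $x\notin W$. By the spacing of the first coordinates, $N(x)$ meets at most one ball of $W$, and that ball has a different center. So some whole face of $N(x)$ lies outside all balls of $W$, and $h_W$ takes both values on that face. This proves (P1), and the dimension is at most $1$ by Lemma 1.

**Parts (1) and (2).** Draw $W$ uniformly among the consistent sets that use all $r$ names, and let $P$ be uniform on $W$. In the open model, let $A$ be the set of names occurring in $V$ but not in $D$. In the secret model, let $A$ be the set of all names occurring in $V$.

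The attacker draws a uniform order $\prec$ on $A$. It defines $\Delta_i$ by (2) with $B=[r]\setminus A$, and sets $\Delta_i(i)=0$. It moves each test card named in $A$ to the shared point given above for that card and its twin. It leaves the other test cards alone.

Condition on the names of all sampled points. By Lemma 2, the coordinated flip is an involution on the pairs $(W,\prec)$. So it preserves their uniform law, and it also preserves $U'$. If no name of $A$ occurs in $D$, it preserves $D$ as well. In that case each test point named in $A$ is misclassified with probability $1/2$.

In the open model, no name of $A$ occurs in $D$, and a given test point is named in $A$ with probability at least $1-n/r$. In the secret model, every test point is named in $A$, and $D$ avoids $A$ with probability at least $1-nm/r$.

**Part (3): running time.** Each test point lies in the ball of at most one card of each label, and these cards can be read from its coordinates. Finding a hypothesis of score $0$ amounts to choosing one such card per test point so that the chosen cards and $D$ form a consistent set. Each choice is binary, and each constraint involves at most two choices. This is an instance of 2-SAT.

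**Part (3): error.** A realizable $P$ is supported on a consistent set. Let $p_i$ be the mass of name $i$, and let $\hat p_i$ be its frequency in $V$. Put $\chi=\sum_{i:p_i>0}\hat p_i^2/p_i$. Since $\mathbb E\hat p_i^2\le p_i^2+p_i/m$, we have $\mathbb E\chi\le1+r/m$. By Cauchy–Schwarz, $\hat p(Q)^2\le\chi\,p(Q)$ for every set $Q$ of names.

Fix $V$ and $U'$, and consider only the names occurring in $V$. A hypothesis that certifies a label at every test point gives equal labels to points with the same name. Its errors therefore form a set of names. Let $\mathcal E$ be the family of these error sets. It does not depend on $D$, it contains $\emptyset$, and by Lemma 1 it shatters no two names.

Write $i\preceq j$ if every member of $\mathcal E$ that contains $j$ also contains $i$. This relation is transitive. Any two names in a common member of $\mathcal E$ are comparable, since otherwise they would be shattered. Put $Q_j=\{i:i\preceq j\}$.

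Let $E\in\mathcal E$ be the error set of HV. Every triple from $E$ has a greatest element, so
$$\hat p(E)^3\le3\sum_{j\in E}\hat p_j\,\hat p(Q_j)^2\le3\chi\sum_{j\in E}\hat p_j\,p(Q_j).$$
HV is correct on every name occurring in $D$, because it fits that name's card. If $j\in E$, then $Q_j\subseteq E$, so $D$ avoids $Q_j$. Hence
$$\mathbb E_D\,\hat p(E)^3\le3\chi\sum_j\hat p_j\,p(Q_j)\,e^{-np(Q_j)}\le\frac{3\chi}{en}.$$
This bound does not depend on $U'$. Applying Jensen's inequality over $D$ and then over $V$ gives
$$R^{\rm sec}_{n,m}(\mathrm{HV},P)\le\Big(\frac{3(1+r/m)}{en}\Big)^{1/3}\le2\Big(\frac1n+\frac r{nm}\Big)^{1/3}.\qquad∎$$

## References

[1] J. Chen, Y. Guo, X. Wu, T. Li, Q. Lao, Y. Liang, S. Jha. Towards adversarial robustness via transductive learning. arXiv:2106.08387, 2021.

[2] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT 2019.

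[3] O. Montasser, S. Hanneke, N. Srebro. Transductive robust learning guarantees. AISTATS 2022.

[4] O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. NeurIPS 2022.

[5] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[6] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[7] N. Palumbo, Y. Guo, X. Wu, J. Chen, Y. Liang, S. Jha. Two heads are actually better than one: towards better adversarial robustness via transduction and rejection. ICML 2024.

[8] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.

[9] I. Attias, S. Hanneke, Y. Mansour. A characterization of semi-supervised adversarially robust PAC learnability. NeurIPS 2022.

[10] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.

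[11] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS 2022.

[12] J. Clauser, M. Horne, A. Shimony, R. Holt. Proposed experiment to test local hidden-variable theories. Physical Review Letters 23, 1969.

[13] S. Popescu, D. Rohrlich. Quantum nonlocality as an axiom. Foundations of Physics 24, 1994.

[14] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publications Mathématiques de l'IHÉS 81, 1995.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 1963.

[16] A. Shamir. How to share a secret. Communications of the ACM 22, 1979.
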